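\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A leave-one-out proof that the elemental estimators\\ of the Generalized Pareto tail are unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of McRobie's theorem that the `elemental' estimators of the Generalized Pareto tail parameter are unbiased for every parameter value and every sample size $N\geq 3$.
The proof compares deleting the smallest data point with deleting each point in turn.
It uses no special functions, and treats positive, zero and negative tail parameters together.
The companion result, that the elementals form a basis for the unbiased invariant combinations of log-spacings, is also given a short proof, by elimination and a comparison of decay rates.
\end{abstract}

\section{Introduction}

The Generalized Pareto Distribution (GPD) with location $\mu\in\mathbb{R}$, scale $\sigma>0$ and tail parameter $\xi\in\mathbb{R}$ is defined by
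\begin{equation}
1-F(x)=\left(1+\xi\,\frac{x-\mu}{\sigma}\right)^{-1/\xi}
\end{equation}
for those $x\geq\mu$ at which the bracket is positive. At $\xi=0$ the right-hand side is read as $e^{-(x-\mu)/\sigma}$. Let $X_1>\dots>X_N$ be an independent sample of size $N\geq3$ from $F$, arranged in decreasing order. Its log-spacings are
\[
M_{ij}=\log(X_i-X_j),\qquad 1\leq i<j\leq N,
\]
and expectation is denoted by $\langle\,\cdot\,\rangle$.

For $I\geq1$ and $I+2\leq J\leq N$, \citet{mcrobie} introduced the `elemental' estimator
\begin{align}
\hat\xi_{IJ}&=(J-1)\log\frac{X_I-X_{J-1}}{X_I-X_J}-I\log\frac{X_{I+1}-X_J}{X_I-X_J}\nonumber\\
&=(J-1)M_{I,J-1}-(J-1-I)M_{IJ}-I\,M_{I+1,J}. \label{elemental}
\end{align}
Being a function of ratios of spacings, it is location- and scale-invariant. The main theorem of that paper is that $\hat\xi_{IJ}$ is exactly unbiased, whatever the value of $\xi$. A second result, completeness, says that every unbiased invariant linear combination of log-spacings can be assembled from elementals. This paper gives simpler, self-contained proofs of both results in full.

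\section{Other proofs}

\citet{mcrobie} proves unbiasedness by integrating against the joint density of two order statistics. Each expected log-spacing is split in two. One part is evaluated through Mellin transforms and digamma functions, and the other is shown to cancel among the three terms of the elemental. The splitting depends on the sign of $\xi$, and $\xi=0$ is handled separately. \citet[Proposition~4.1]{oorschot} prove that their `Pickands kernel', which is the elemental $\hat\xi_{13}$, is unbiased. They use the threshold stability of the GPD together with digamma formulae for logarithmic moments.

For completeness, McRobie expands the bias in $N-1$ digamma terms, whose linear independence is used without proof. This gives $N-1$ constraints in the form of alternating double binomial sums. The elementals are checked against the constraints, and a dimension count finishes the argument. We know of no other proof of either result in its general form.

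The tools used here are classical. The effect of deleting an arbitrary observation underlies the standard recurrence relations for order statistics; see \citet{davidjoshi} and \citet[Section~3.4]{davidnagaraja}. The rescaling of uniform order statistics by the largest of them goes back at least to \citet{malmquist} and \citet{renyi}, and for the GPD it amounts to threshold stability. Sums of leave-one-out differences are those of the jackknife \citep{quenouille}. The use of uniform exceedance probabilities follows McRobie, as do the splitting of a log-spacing and the limit $\xi\to-\infty$ in Appendix~2. The contributions here are the observation that an elemental is a jackknife sum, and a reduction after which that limit settles the whole completeness question.

\section{Elemental Estimators}

{\bf Theorem} \citep{mcrobie}: for all $\mu,\xi\in\mathbb{R}$, $\sigma>0$ and $N\geq3$, every elemental is integrable and satisfies $\langle\hat\xi_{IJ}\rangle=\xi$.

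\medskip
The proof is in Appendix~1, and its idea is as follows. Let $m$ be the mean of the log-spacing between ranks $I$ and $J-1$ in a sample of size $N-1$. Deleting the minimum of a sample of size $N$ does not alter this log-spacing. It leaves a GPD sample of size $N-1$ which has been shifted, and stretched by a random factor whose logarithm has mean $\xi/N$. Hence $\langle M_{I,J-1}\rangle=m+\xi/N$. Deleting a point chosen without regard to its value leaves an unstretched sample, and so lowers the mean by $\xi/N$. Summed over the $N$ possible deletions, the expected decrease is $\xi$. A count of ranks shows that the summed decrease is precisely $\hat\xi_{IJ}$. The value of $m$ is never needed.

\section{Linear combinations}\label{linear}

Consider a combination $\hat\xi=\sum_{i<j}a_{ij}M_{ij}$ with constant real weights. It is always location-invariant, and it is scale-invariant exactly when $\sum a_{ij}=0$. Regard the $M_{ij}$ as a triangular matrix, and rearrange Eqn.~(\ref{elemental}) as
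\begin{equation}
M_{ij}=\frac1j\,\hat\xi_{i,j+1}+\frac{j-i}{j}\,M_{i,j+1}+\frac ij\,M_{i+1,j+1},
\qquad 1\leq i<j<N. \label{step}
\end{equation}
This splits off a multiple of one elemental, and passes the whole weight of an entry in column $j$ to two entries in column $j+1$. Sweeping through the columns $j=2,\dots,N-1$ in turn puts any scale-invariant combination in the form
\begin{equation}
\hat\xi=\sum_{I,J}r_{IJ}\,\hat\xi_{IJ}+\sum_{i=1}^{N-1}c_i\,M_{iN},
\qquad\text{with}\quad \sum_{i=1}^{N-1}c_i=0, \label{swept}
\end{equation}
where the $r_{IJ}$ and $c_i$ are constants.

\subsection*{An example}

For $N=4$, McRobie's `linearly-rising' weights (shown for columns 2 to 4) are swept as follows:
\[
\frac14\begin{pmatrix}4&1&-2\\ &1&-2\\ & &-2\end{pmatrix}
\ \longrightarrow\
\frac14\begin{pmatrix}0&3&-2\\ &3&-2\\ & &-2\end{pmatrix}
\ \longrightarrow\
\begin{pmatrix}0&0&0\\ &0&0\\ & &0\end{pmatrix}.
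\]
The first step splits off $\frac12\hat\xi_{13}$ and the second $\frac14\hat\xi_{14}+\frac14\hat\xi_{24}$. Nothing remains in the last column.

\section{Completeness}

{\bf Proposition} \citep{mcrobie}: a linear combination of log-spacings is location- and scale-invariant and unbiased for every $\xi$ if and only if it equals $\sum r_{IJ}\hat\xi_{IJ}$ with $\sum r_{IJ}=1$. The $(N-1)(N-2)/2$ elementals are linearly independent, so the weights $r_{IJ}$ are unique.

\medskip
The proof, in Appendix~2, shows that the last column empties for every unbiased combination, as it did in the example. As $\xi\to-\infty$, the entries of that column contribute to the bias at the distinct rates $|\xi|^{-1},\dots,|\xi|^{-(N-1)}$, so they cannot cancel. The argument needs unbiasedness only along one sequence of parameters tending to $-\infty$.

\section{Summary}

Each elemental is the total decrease in one log-spacing when the data points are left out one at a time. Its lack of bias follows from this and from the scaling property of the GPD, by a single argument for all $\xi$ and all $N\geq3$. Completeness follows by sweeping a combination into the spacings measured from the sample minimum, and comparing their rates of decay.

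\section*{Appendix 1: Proof that $\hat\xi_{IJ}$ is unbiased}

For every real $\xi$, the inverse of $1-F$ is $u(g)=\mu+\sigma\int_g^1 s^{-\xi-1}\,ds$. Thus $X_k=u(G_k)$, where $G_1<\dots<G_N$ is an ordered sample from the uniform distribution on $(0,1)$. Rescaling the variable of integration gives
\begin{equation}
u(ca)-u(cb)=c^{-\xi}\,\bigl(u(a)-u(b)\bigr),\qquad a,b,c\in(0,1]. \label{scaling}
\end{equation}
Log-spacings are integrable at every sample size, because the mean value theorem gives
\[
|M_{ij}|\leq|\log\sigma|+|\log(G_j-G_i)|+|1+\xi|\,|\log G_i|
\]
and $(G_1,\dots,G_N)$ has a bounded density.

Put $i=I$ and $j=J-1$, so that $i<j\leq N-1$. Let $m$ be the mean of the $(i,j)$ log-spacing in a sample of size $N-1$ from $F$. We express $m$ in two ways.

\medskip
\noindent{\it Deleting the minimum.}
Given $G_N$, the other $G_k$ form an ordered uniform sample on $(0,G_N)$. The ratios $\phi_k=G_k/G_N$, $k<N$, are therefore an ordered uniform sample of size $N-1$ on $(0,1)$. By Eqn.~(\ref{scaling}),
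\[
M_{ij}=\log\bigl(u(\phi_i)-u(\phi_j)\bigr)-\xi\log G_N .
\]
The first term has mean $m$. Since $(G_N)^N$ is uniform on $(0,1)$, we have $\langle\log G_N\rangle=-1/N$. Hence
\begin{equation}
Nm=N\langle M_{ij}\rangle-\xi. \label{first}
\end{equation}

\noindent{\it Deleting each point in turn.}
Omitting any one of the $N$ observations, taken in the order in which they were drawn, leaves a sample of size $N-1$ from $F$. The $(i,j)$ log-spacings of these $N$ subsamples thus have a sum with mean $Nm$. List the same subsamples by the rank $k$ of the omitted point:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
omitted rank & $k\leq i$ & $i<k\leq j$ & $k>j$\\ \hline
number of subsamples & $i$ & $j-i$ & $N-j$\\
their $(i,j)$ log-spacing & $M_{i+1,j+1}$ & $M_{i,j+1}$ & $M_{ij}$\\ \hline
\end{tabular}
\end{center}
It follows that
\begin{equation}
Nm=\bigl\langle\, i\,M_{i+1,j+1}+(j-i)M_{i,j+1}+(N-j)M_{ij}\,\bigr\rangle. \label{second}
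\end{equation}

Equating (\ref{first}) and (\ref{second}) gives
\[
\xi=\bigl\langle\, j\,M_{ij}-(j-i)M_{i,j+1}-i\,M_{i+1,j+1}\,\bigr\rangle=\langle\hat\xi_{IJ}\rangle ,
\]
which proves the Theorem. \hfill$\square$

\section*{Appendix 2: Proof of completeness}

By the Theorem, unit-sum combinations of elementals are unbiased, and they are clearly invariant. Conversely, let $\hat\xi$ be an invariant unbiased combination of log-spacings, written in the form (\ref{swept}). Take $\xi=-\gamma$ and $\sigma=\gamma$, with $\gamma\geq1$. In the notation of Appendix~1,
\[
M_{iN}=\log(G_N^\gamma-G_i^\gamma)=\gamma\log G_N+\log(1-\phi_i^\gamma).
\]
The terms $\gamma\log G_N$ cancel in (\ref{swept}) because $\sum c_i=0$. Both $\hat\xi$ and the elementals have mean $-\gamma$, so taking expectations gives
\begin{equation}
\Bigl(\sum r_{IJ}-1\Bigr)\gamma+\sum_{i=1}^{N-1}c_i\,h_i(\gamma)=0,
\qquad\text{where}\quad h_i(\gamma)=-\langle\log(1-\phi_i^\gamma)\rangle. \label{bias}
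\end{equation}

As the $i$th smallest of $N-1$ uniform variables, $\phi_i$ has the Beta$(i,N-i)$ distribution, with moments $\langle\phi_i^s\rangle=\prod_{k=i}^{N-1}k/(k+s)$ for $s>0$. Expanding $-\log(1-\phi_i^\gamma)$ as a series of positive terms gives
\[
h_i(\gamma)=\sum_{n=1}^\infty\frac1n\prod_{k=i}^{N-1}\frac{k}{k+n\gamma}.
\]
Each of the $N-i$ factors lies between $1/(2n\gamma)$ and $N/(n\gamma)$. Using the term $n=1$ for a lower bound, and $\sum n^{-2}<2$ for an upper bound, we obtain
\[
\left(\frac{1}{2\gamma}\right)^{N-i}\leq h_i(\gamma)\leq 2\left(\frac{N}{\gamma}\right)^{N-i}.
\]
So in the list $\gamma,h_{N-1},\dots,h_1$, each function is of strictly smaller order than the one before as $\gamma\to\infty$. If any of them had a nonzero coefficient in (\ref{bias}), dividing by the first such function and letting $\gamma\to\infty$ would give a contradiction. Hence $\sum r_{IJ}=1$ and every $c_i=0$, as required.

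It remains to check independence. The log-spacings are linearly independent functions of the data, since for $i<j$ the derivative $\partial^2/\partial X_i\,\partial X_j$ annihilates all of them except $M_{ij}$. Given weights $r_{IJ}$ that are not all zero, choose $r_{IJ}\neq0$ with $J$ as small as possible. By Eqn.~(\ref{elemental}), the corresponding combination of elementals gives $M_{I,J-1}$ the weight $(J-1)r_{IJ}\neq0$, so it does not vanish. This proves the Proposition. \hfill$\square$

\end{document}
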